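# An elementary proof of asymptotic normality for a conditional density estimator based on truncated or censored data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the main limit theorem of Buch-Kromann and Nielsen (2012) for their filtered data density estimator. The proof uses Taylor's formula, Lindeberg's theorem and moments of sums of independent variables. It needs no martingale limit theorem, no uniform convergence theorem and no earlier result on hazard estimators. We assume that the density and the exposure are smooth, and that the exposure at the chosen covariate value is positive, from time zero to the point of estimation. All bandwidths of the original theorem are covered, with a non-random bias $d^2\{\beta_1+o(1)\}$, where $d$ is the main bandwidth. The $o(1)$ can be dropped when $nd^6=O(1)$. Two examples show that the positivity condition and the bias remainder, both implicit in the original proof, cannot in general be omitted.

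**Keywords** Censoring · Central limit theorem · Conditional density · Leave-one-out estimation · Truncation

## 1 Introduction

Consider a sample of pairs $(X,Y)$ from which the conditional density of $Y$ given $X$ is to be estimated, and suppose that $Y$ is filtered, that is, left truncated and right censored. Insurance claims recorded between a deductible and a policy limit are of this kind. Buch-Kromann and Nielsen (2012) estimate the density by a ratio of smoothed occurrences to smoothed exposure with bandwidth $d$. Each occurrence is weighted by a pilot estimator of the conditional survival function with a smaller bandwidth $b$. Their Theorem 1, on which their other theorems rest, says that this ratio is asymptotically normal and that the pilot affects neither the leading bias nor the variance.

Their proof is the only one known to us. For a known survival function it uses the martingale limit theory of Nielsen and Linton (1995). For the pilot it introduces a modified estimator with exposure bounded from below, and obtains predictability by the leave-one-out method of Mammen and Nielsen (2007). It then takes the rate of convergence from a second moment version of the marginal integration theorem of Linton et al. (2003). The main difficulty lies in this last step. The pilot integrates a two-dimensional smoother with a random denominator, yet it must attain the one-dimensional rate $(nb)^{-1/2}$.

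Related survival estimators have been studied by several methods. Linton et al. (2011) use counting process theory, Chen (2019) gives non-asymptotic bounds for kernel Kaplan–Meier estimators, and Musta and Patilea (2026) treat recursive hazard estimators as ratios of sums of independent variables. Closest to our approach is Ausset et al. (2019), who study averages weighted by a leave-one-out conditional Kaplan–Meier estimator under right censoring. They centre the pilot at the survival function formed from expected occurrences and expected exposure, and we use the same centring. Their bounds on the pilot are uniform and carry a logarithmic factor. The present bandwidth conditions leave no room for such a factor, because $nb$ and $b/d^2$ may grow arbitrarily slowly.

We keep the plan of Buch-Kromann and Nielsen (2012) of comparing the estimator with one that has non-random weights, and simplify both halves. With non-random weights the estimator is a ratio of averages of independent variables. For the comparison it suffices to bound the mean absolute error of the pilot at a single point. That bound is elementary because the denominator of the pilot matters only near an occurrence. The expected number of relevant occurrences is $O(nb)$, and a fourth moment shows that the exposure is small near any one of them with probability $O\{(nb)^{-2}\}$.

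Section 2 describes the model and Sect. 3 the estimators. The theorems are stated in Sect. 4, Sect. 5 gives two examples concerning their formulation, and Sect. 6 concludes. The whole proof of the main theorem is in Appendix A.

## 2 The model

We observe independent copies $(X_i,\tilde Y_i,D_i,T_i)$, $i=1,\dots,n$, of $(X,\tilde Y,D,T)$. Here $X$ is a real covariate, $\tilde Y=Y\wedge C\ge0$ is the censored response, $D=I(Y\le C)$, and $T\le\tilde Y$ is the truncation time. Probabilities refer to the law of a recorded observation. The counting process $N(s)=I(\tilde Y\le s,D=1)$ has intensity $\alpha_X(s)R(s)$, where $R(s)=I(T<s<\tilde Y)$. The conditional survival function and density are

$$
S_y(s)=\exp\Big\{-\int_0^s\alpha_y(u)\,\mathrm du\Big\},\qquad f_y(s)=\alpha_y(s)S_y(s).
$$

The exposure density is $\phi_y(s)=z(y,s)r(s)$, where $r(s)=\mathbb ER(s)$ and $z(\cdot,s)$ is the density of $X$ given $R(s)=1$. Values at $s=0$ are right limits, and $\phi=0$ at negative times. We write $g_y(s)$ and $g(y,s)$ interchangeably.

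By the definitions of $\phi$ and of the intensity, every non-random measurable $g\ge0$ satisfies

$$
\mathbb E\int g(X,s)R(s)\,\mathrm ds=\iint g\phi,\qquad
\mathbb E\int g(X,s)\,\mathrm dN(s)=\iint g\alpha\phi, \tag{1}
$$

where time integrals run over $[0,\infty)$. The intensity enters our proofs only through (1).

## 3 Estimating the conditional density

The estimators in this section are those of Buch-Kromann and Nielsen (2012). As in their asymptotic theory, time and covariate share a bandwidth. The kernel $K$ is a probability density with bounded support, mean zero and $\|K\|_2^2=\int K^2<\infty$. It need not be symmetric, continuous or bounded. Put $K_a(u)=a^{-1}K(u/a)$ and $\mu_2(K)=\int u^2K(u)\,\mathrm du$.

### 3.1 The non-parametric filtered data density estimator

The pilot computed without observation $i$ is

$$
\hat S_{y,(i)}(s)=\exp\left\{-\int_0^s
\frac{\sum_{j\ne i}K_b(y-X_j)\int K_b(u-v)\,\mathrm dN_j(v)}
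{\sum_{j\ne i}K_b(y-X_j)\int K_b(u-v)R_j(v)\,\mathrm dv}\,\mathrm du\right\}\in[0,1],
$$

with $0/0=0$ and $e^{-\infty}=0$. With $W_i(s)=K_d(x-X_i)K_d(t-s)$, the density estimator is

$$
\hat f_x(t)=\frac{\sum_{i=1}^n\int W_i(s)\hat S_{X_i,(i)}(s)\,\mathrm dN_i(s)}
{\sum_{i=1}^n\int W_i(s)R_i(s)\,\mathrm ds}. \tag{2}
$$

### 3.2 Prior knowledge and transformation

Let $h$ be a non-random prior guess of $f$. The guided estimator $\hat g_x(t)$ is (2) with $\hat S_{X_i,(i)}(s)$ multiplied by $h_x(t)/h_{X_i}(s)$.

Let $\Psi$ be a strictly increasing distribution function on $[0,\infty)$ with density $\psi$. Apply the guided estimator to the data $(X_i,\Psi(\tilde Y_i),D_i,\Psi(T_i))$ with guide $(h/\psi)\circ\Psi^{-1}$, where composition acts on the time argument. Evaluating at $\Psi(t)$ and multiplying by $\psi(t)$ gives the transformed estimator $\tilde f_{\Psi,x}(t)$. The choice $h=\psi$ corresponds to transformation without prior knowledge.

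## 4 Asymptotic properties

The pilot has bias of order $b^2$ and random error of order $(nb)^{-1/2}$. The corresponding orders for (2) are $d^2$ and $(nd^2)^{-1/2}$. The pilot should therefore be negligible when $d^2\ll b\ll d$. Fix $x\in\mathbb R$ and $t>0$.

**Assumption A**

1. The functions $f$ and $\phi$ are twice continuously differentiable on a neighbourhood of $\{x\}\times[0,t]$ in $\mathbb R\times[0,\infty)$.
2. $f_x(t)>0$, and $\phi_x(s)>0$ for $0\le s\le t$.
3. $d\to0$, $nd^2\to\infty$, $b/d\to0$ and $d^2/b\to0$.

For a function $g(y,s)$ define

$$
\mathcal B(g,\phi)=\frac{\partial_sg\,\partial_s\phi+\partial_yg\,\partial_y\phi}{\phi}
+\frac{\partial_s^2g+\partial_y^2g}{2}.
$$

This is the sum $\mathcal B_1+\mathcal B_2$ of Buch-Kromann and Nielsen (2012).

**Theorem 1** (Non-parametric filtered data density estimator) *Let Assumption A hold, and put*

$$
\beta_1=\mu_2(K)\,\mathcal B(f,\phi)(x,t),\qquad
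\gamma=\|K\|_2^4\,\frac{f_x(t)S_x(t)}{\phi_x(t)}.
$$

*There are non-random numbers $\beta_{1,n}\to\beta_1$ such that*

$$
\sqrt n\,d\,\big\{\hat f_x(t)-f_x(t)-d^2\beta_{1,n}\big\}\Longrightarrow N(0,\gamma). \tag{3}
$$

*If $nd^6=O(1)$, then $\beta_{1,n}$ may be replaced by $\beta_1$.*

*Proof* See Appendix A. □

This is Theorem 1 of Buch-Kromann and Nielsen (2012), with two points made explicit.

First, the original statement has $\beta_1$ in (3) for all bandwidths, while its proof leaves a remainder $o_P(d^2)$. That remainder is negligible when $nd^6=O(1)$, which includes the optimal order $d\asymp n^{-1/6}$. Section 5.1 shows that it is not negligible in general. Statement (3) covers the entire original range of bandwidths.

Second, the pilot integrates from time zero, so smoothness and positivity are stated along $\{x\}\times[0,t]$. The fourth condition of the original assumption requires a positive limiting exposure on this time interval without mentioning the covariate. Its proof uses that condition as a lower bound on the exposure localised in the covariate, which is our condition 2. Section 5.2 shows that the theorem is false if only the pooled exposure is positive before time $t$. Without truncation $\phi_x$ is non-increasing, so $\phi_x(t)>0$ suffices. Analogues of both points appear in conditions (D2) and (D3) of Linton et al. (2011).

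The same proof applies to the estimators of Sect. 3.2.

**Theorem 2** (Prior knowledge and transformation) *Let Assumption A hold, let $h$ be positive and twice continuously differentiable near $(x,t)$, and put $c=f/h$.*

*(a) The conclusions of Theorem 1 hold for $\hat g_x(t)$, with $\beta_1$ replaced by $h_x(t)\mu_2(K)\mathcal B(c,\phi)(x,t)$.*

*(b) Suppose also that $\Psi$ is three times continuously differentiable with $\psi>0$ on $[0,t+\delta]$ for some $\delta>0$. Then they hold for $\tilde f_{\Psi,x}(t)$, with $\gamma$ replaced by $\psi(t)\gamma$ and $\beta_1$ by*

$$
h_x(t)\mu_2(K)\,\mathcal B(c\circ\Psi^{-1},\phi\circ\Psi^{-1})\{x,\Psi(t)\}.
$$

*Proof* See Appendix B. □

Part (a) corresponds to Theorem 2 of Buch-Kromann and Nielsen (2012), and part (b) to their Theorems 3 and 4. Their Theorem 3 asks for only two derivatives of $\Psi$, although its bias involves $\psi''$. Their Theorem 4 prints $\phi$ where we obtain $\phi\circ\Psi^{-1}$.

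## 5 Two examples

### 5.1 The remainder in the bias

Let $X$ be standard normal and $Y$ an independent standard exponential variable, with no filtering. Let $K$ be uniform on $[-1,1]$. Then $\alpha\equiv1$ and $\beta_1=e^{-t}/2$. In Appendix A we have $S^*=S$, so the centring in (3) is

$$
\theta_n=e^{-t}\,\frac{\int_{-1}^1e^{2qd}\,\mathrm dq}{\int_{-1}^1e^{qd}\,\mathrm dq}
=e^{-t}\cosh d=f_x(t)+d^2\beta_1+\frac{e^{-t}d^4}{24}+O(d^6).
$$

The bandwidths $d=n^{-1/12}$ and $b=d^{3/2}$ satisfy Assumption A, but $\sqrt n\,d^5\to\infty$. Hence $\sqrt n\,d\{\hat f_x(t)-f_x(t)-d^2\beta_1\}\to\infty$ in probability.

### 5.2 Positive exposure at the covariate value

Take $(x,t)=(0,3)$, a standard normal $X$ and no censoring. Let $\pi:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and not identically zero. Given $X$, let $T=0$ with probability $\pi(X)$, and otherwise draw $T$ from a fixed smooth density supported in $(1,2)$. Let $\tilde Y-T$ be standard exponential and independent of $(X,T)$. Then $\phi$ is smooth, $\phi_0(3)>0$, and the pooled exposure satisfies $r(s)\ge e^{-s}\mathbb E\pi(X)>0$ for all $s\ge0$.

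Nobody is at risk in $(-1,1)\times(0,1)$. Let $\chi\ge0$ be smooth and supported in this rectangle, with $\int\chi(0,s)\,\mathrm ds>0$. The same law of the data satisfies the model both with $\alpha=1$ and with $\alpha=1+\chi$. These hazards give different positive values of $f_0(3)$, so no estimator is consistent for both.

## 6 Conclusion

Under Assumption A, the limit distribution of the filtered data density estimator follows from the two identities (1) and calculations with independent variables. The pilot needs only a pointwise first moment bound, and its denominator needs to be controlled only near the occurrences. The argument makes no assumption on the marginal density of the covariate.

## Appendix A: Proof of Theorem 1

Rescaling $K$, with the inverse rescaling of both bandwidths, changes neither the estimator nor the assertion. We may thus assume that $K$ vanishes outside $[-1,1]$. Put

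$$
Q_k=[x-k\delta,x+k\delta]\times[0,t+k\delta],\qquad k=1,2.
$$

Since $S_y(s)=1-\int_0^sf_y$ and $S_x(t)>0$, we can choose $\delta>0$ so that on $Q_2$ the functions $f$, $\phi$, $S$ and $\alpha=f/S$ are twice continuously differentiable and $\phi$ is bounded away from zero. Take $n$ so large that $3b\le d\le\min(\delta,t)$, and note that $nb=nd^2\cdot b/d^2\to\infty$. The symbol $\lesssim$ hides constants that depend only on the model, $K$ and $Q_2$.

For $0<a\le\delta$ and $(y,u)\in Q_1$ define

$$
P_ag(y,u)=\frac{\iint K(p)K(q)\,(g\phi)(y-pa,u-qa)\,\mathrm dp\,\mathrm dq}
{\iint K(p)K(q)\,\phi(y-pa,u-qa)\,\mathrm dp\,\mathrm dq},
\qquad
S^*_y(s)=\exp\Big\{-\int_0^sP_b\alpha(y,u)\,\mathrm du\Big\}.
$$

The denominator is bounded away from zero, even for $u<a$, because a density with mean zero has positive mass on $q\le0$.

Write (2) as $\hat U/V$, with numerator and denominator each divided by $n$. Let $U$ be $\hat U$ with the pilot replaced by the non-random function $S^*$. By (1), $\theta_n:=\mathbb EU/\mathbb EV=P_d(\alpha S^*)(x,t)$. On $\{V>0\}$,

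$$
\hat f_x(t)-\theta_n=\frac{(U-\mathbb EU)-\theta_n(V-\mathbb EV)+(\hat U-U)}{V}. \tag{4}
$$

We first expand $\theta_n$, and then treat the three terms on the right.

### A.1 The stable part

Let $g$ be twice continuously differentiable on $Q_2$. As $P_ag$ is a local average, $|P_ag-g|\lesssim a$ on $Q_1$. For $u\ge a$, put $\omega=(p,q)^\top$. By Taylor's formula, the numerator of $(P_ag-g)(y,u)$ is

$$
\iint K(p)K(q)\Big\{-a\,\omega^\top\nabla g+\frac{a^2}{2}\omega^\top\nabla^2g\,\omega+o(a^2)\Big\}
\big\{\phi-a\,\omega^\top\nabla\phi+o(a)\big\}\,\mathrm dp\,\mathrm dq,
$$

and the denominator is $\phi+o(1)$. Under the product kernel, $\omega$ has mean zero and uncorrelated coordinates of variance $\mu_2(K)$. Therefore

$$
P_ag-g=a^2\mu_2(K)\mathcal B(g,\phi)+o(a^2)\quad\text{uniformly on }Q_1\cap\{u\ge a\}. \tag{5}
$$

Thus $P_b\alpha-\alpha$ is $O(b)$ for $u<b$ and $O(b^2)$ for $u\ge b$. Integrating over $u$ gives $|S^*-S|\lesssim b^2$ on $Q_1$. Using (5) again, together with $b/d\to0$, we obtain

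$$
\theta_n=P_df(x,t)+O(b^2)=f_x(t)+d^2\beta_1+o(d^2). \tag{6}
$$

### A.2 The variable part

By (1), $\mathbb EV\to\phi_x(t)$. Since $\int W_1R_1\,\mathrm ds\le K_d(x-X_1)$, (1) also gives

$$
\operatorname{Var}V\le\frac1n\,\mathbb E\Big[K_d(x-X_1)\int W_1R_1\,\mathrm ds\Big]\lesssim\frac1{nd}.
$$

Hence

$$
V\xrightarrow{P}\phi_x(t),\qquad\sqrt n\,d\,(V-\mathbb EV)\xrightarrow{P}0. \tag{7}
$$

Next, $Ud$ is the average of the independent and identically distributed variables $\eta_i=d\int W_iS^*_{X_i}\,\mathrm dN_i\ge0$, whose mean is $O(d)$. Since $N_i$ jumps at most once, (1) gives

$$
\mathbb E\eta_1^2=\iint K(p)^2K(q)^2\,\{(S^*)^2\alpha\phi\}(x-pd,t-qd)\,\mathrm dp\,\mathrm dq
\longrightarrow\gamma\,\phi_x(t)^2 .
$$

In the same way, for every $\varepsilon>0$,

$$
\mathbb E\big[\eta_1^2I(\eta_1>\varepsilon\sqrt n)\big]\lesssim
\iint K(p)^2K(q)^2\,I\{K(p)K(q)>\varepsilon\sqrt n\,d\}\,\mathrm dp\,\mathrm dq\longrightarrow0,
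$$

by dominated convergence and $nd^2\to\infty$. Lindeberg's theorem yields

$$
\sqrt n\,d\,(U-\mathbb EU)\Longrightarrow N\{0,\gamma\,\phi_x(t)^2\}. \tag{8}
$$

### A.3 The estimated survival function

**Lemma** *Under Assumption A, $\mathbb E|\hat S_{y,(i)}(s)-S^*_y(s)|\lesssim(nb)^{-1/2}$ for all $(y,s)\in Q_1$.*

*Proof* By symmetry take $i=n$, and put $m=n-1$. For $j\le m$ and $0\le u\le s$ let

$$
w_j=K_b(y-X_j),\qquad G_j(u)=w_j\int K_b(u-v)\,\mathrm dN_j(v),\qquad
E_j(u)=w_j\int K_b(u-v)R_j(v)\,\mathrm dv .
$$

Let $G,E$ be the averages of $G_j,E_j$ over $j\le m$, and let $\bar G,\bar E$ be their expectations. The hazards of $\hat S_{y,(n)}$ and $S^*_y$ are $G/E$ and $\bar G/\bar E$. The function $\bar E$ is the denominator of $P_b$, so it is bounded away from zero. From the definitions and (1),

$$
E_j\le w_j,\qquad\int_0^sG_j\le w_j,\qquad\bar G+\bar E\lesssim1,\qquad
\mathbb E[w_j(G_j+E_j)]\lesssim b^{-1}. \tag{9}
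$$

*Step 1: the exposure near an occurrence.* We find a constant $\kappa>0$ and an event $\Gamma$ with $\Pr(\Gamma)\lesssim(nb)^{-1}$ such that, outside $\Gamma$,

$$
E(u)\ge\kappa\quad\text{for every }u\in[0,s]\text{ with }G(u)>0. \tag{10}
$$

For a lower bound on $E$ we may omit one observation and replace $K$ by the bounded function $L=\min(K,1)$. So put $L_b(u)=b^{-1}L(u/b)$ and, for $0\le\tau\le s+b$,

$$
H_j(v)=\frac1m\sum_{k\le m,\;k\ne j}L_b(y-X_k)R_k(v),\qquad
\Delta_j(\tau)=\frac1b\int_{v\ge0,\;|v-\tau|\le2b}|H_j(v)-\mathbb EH_j(v)|\,\mathrm dv .
$$

The mean $\mathbb EH_j(v)=\frac{m-1}{m}\int L(p)\phi_{y-pb}(v)\,\mathrm dp$ lies between two positive constants for $0<v\le t+2\delta$. Moreover $\int_{q\le0}L>0$ and $L_b\le1/b$. Hence there is a constant $\kappa>0$ with

$$
E(u)\ge\int L_b(u-v)H_j(v)\,\mathrm dv\ge2\kappa-\Delta_j(\tau)
\qquad\text{for }u\in[0,s],\ |u-\tau|\le b. \tag{11}
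$$

A sum of independent $[0,1]$-valued variables with total mean $\nu$ has fourth central moment at most $\nu+3\nu^2$, as is seen by expanding the power. The variable $mbH_j(v)$ is such a sum, with $\nu\lesssim nb$. Therefore $\mathbb E|H_j(v)-\mathbb EH_j(v)|^4\lesssim(nb)^{-2}$, and the inequalities of Markov and Jensen give

$$
\Pr\{\Delta_j(\tau)>\kappa\}\lesssim\mathbb E\Delta_j(\tau)^4\lesssim(nb)^{-2}.
$$

Now set

$$
F_j=\{D_j=1,\ |X_j-y|\le b,\ \tilde Y_j\le s+b\},\qquad
\Gamma=\bigcup_{j\le m}\big(F_j\cap\{\Delta_j(\tilde Y_j)>\kappa\}\big).
$$

By (1), $\Pr(F_j)\lesssim b$. The process $\Delta_j$ is independent of observation $j$, so conditioning on that observation gives $\Pr(\Gamma)\lesssim nb\cdot(nb)^{-2}=(nb)^{-1}$. If $G(u)>0$, then some $F_j$ occurs with $|u-\tilde Y_j|\le b$. Thus (11) implies (10) outside $\Gamma$.

*Step 2: two moment bounds.* Outside $\Gamma$ we have

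$$
\frac GE-\frac{\bar G}{\bar E}=\frac{G-\bar G}{\bar E}+\frac GE\cdot\frac{\bar E-E}{\bar E},
$$

and $G/E\le G/\kappa$ by (10). On $[0,\infty]$ the function $e^{-a}$ takes values in $[0,1]$ and has Lipschitz constant one. It follows that

$$
|\hat S_{y,(n)}(s)-S^*_y(s)|\lesssim I(\Gamma)+\Big|\int_0^s\frac{G-\bar G}{\bar E}\Big|+\int_0^sG\,|E-\bar E| . \tag{12}
$$

The first integral is a centred average of $m$ independent copies of $\zeta=\int_0^sG_1/\bar E$. By (9), $\zeta\lesssim w_1$ and so $\mathbb E\zeta^2\lesssim\int_0^s\mathbb E[w_1G_1]\lesssim b^{-1}$. The mean absolute value of this integral is therefore $\lesssim(nb)^{-1/2}$.

For the second integral, fix $u$ and separate observation 1 from the others. By symmetry and independence,

$$
\mathbb E\big[G|E-\bar E|\big]=\mathbb E\big[G_1|E-\bar E|\big]
\le\frac{\mathbb E[G_1(w_1+\bar E)]}{m}+\bar G\;\mathbb E\Big|\frac1m\sum_{j=2}^m(E_j-\bar E)\Big|
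\lesssim\frac1{nb}+\frac1{\sqrt{nb}} .
$$

The last step uses (9), which in particular gives $\mathbb EE_j^2\le\mathbb E[w_jE_j]\lesssim b^{-1}$. Taking expectations in (12) proves the lemma. □

The $i$th pilot, as a function of $(y,s)$, is independent of observation $i$, and $(X_i,\tilde Y_i)\in Q_1$ whenever $W_i(\tilde Y_i)>0$. Conditioning on observation $i$ and applying the lemma and (1), we get

$$
\sqrt n\,d\;\mathbb E|\hat U-U|\lesssim\frac{\sqrt n\,d}{\sqrt{nb}}\;\mathbb E\int W_1\,\mathrm dN_1
\lesssim\Big(\frac{d^2}{b}\Big)^{1/2}\longrightarrow0. \tag{13}
$$

Insert (7), (8) and (13) into (4). Slutsky's lemma gives $\sqrt n\,d\{\hat f_x(t)-\theta_n\}\Longrightarrow N(0,\gamma)$. This is (3) with $\beta_{1,n}=\{\theta_n-f_x(t)\}/d^2$, which tends to $\beta_1$ by (6). If $nd^6=O(1)$, then $\sqrt n\,d^3(\beta_{1,n}-\beta_1)\to0$, which proves the last assertion. □

## Appendix B: Proof of Theorem 2

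(a) Insert the non-random factor $h_x(t)/h_{X_i}(s)$ into the integrands of $\hat U$ and $U$. It tends to one uniformly where $W_i(s)>0$, so (7), (8) and (13) hold with the same proofs. The expansion (5) at $(x,t)$ needs smoothness only near that point. The centring is therefore

$$
h_x(t)P_d(\alpha S^*/h)(x,t)=h_x(t)P_dc(x,t)+O(b^2)
=f_x(t)+d^2h_x(t)\mu_2(K)\mathcal B(c,\phi)(x,t)+o(d^2).
$$

(b) By a change of variables, the transformed data satisfy (1) with hazard $(\alpha/\psi)\circ\Psi^{-1}$ and exposure density $\phi\circ\Psi^{-1}$. Their survival function is $S\circ\Psi^{-1}$ and their density is $(f/\psi)\circ\Psi^{-1}$. Assumption A thus holds at $(x,\Psi(t))$, and the ratio of density to guide is $c\circ\Psi^{-1}$. Part (a) applies with variance $\gamma/\psi(t)$ and bias coefficient

$$
\frac{h_x(t)}{\psi(t)}\,\mu_2(K)\,\mathcal B(c\circ\Psi^{-1},\phi\circ\Psi^{-1})\{x,\Psi(t)\}.
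$$

Multiplying the estimator by $\psi(t)$ completes the proof. □
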